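# Base polytopes of posets without compatibility: Lower bounds and integral approximation thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schrader, Schulz and Wambach described the base polytope $B(P,g)$, and optimized over it, for series–parallel posets $P$ and compatible supermodular functions $g$. We determine what remains when compatibility is dropped. A single precedence constraint already allows every 0/1-polytope to appear as a face. For every poset, we determine up to a polynomial how many function values are needed for exact optimization. Our main result concerns the maximization of nonnegative linear functions over $B(P,f)$, where $f$ is nondecreasing, submodular and given by a value oracle. On every hereditary class of posets, the best ratio achievable in polynomial time is either unbounded or an integer, which we characterize by suborders. A deterministic algorithm attains this integer. Every smaller ratio requires exponentially many queries, and is NP-hard for functions given by circuits. Each positive integer occurs for a class of series–parallel posets.

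*Keywords:* Base polytopes; Series–parallel posets; Supermodular functions; Greedy algorithm; Query complexity; Approximation algorithms

## 1. Introduction

Edmonds' greedy algorithm [1] optimizes a linear function over the base polytope of a sub- or supermodular function by sorting the ground set. In 1998, Schrader, Schulz and Wambach [2] asked what happens if the ordering has to respect a poset $P$. They introduced the convex hull $B(P,g)$ of the greedy vectors that belong to linear extensions of $P$. For series–parallel $P$ and supermodular $g$ satisfying a compatibility condition, they obtained a complete linear description and showed that the sequencing algorithm of Sidney [3] and Lawler [4] is optimal. Their description extends those of v. Arnim et al. [5] and of Queyranne and Wang [6].

For the scheduling objective, polynomial solvability has since been extended to two-dimensional orders [7,8]. Submodular ordering problems with other objectives are treated in [9,10]. Compatibility, however, is a system of linear equations which a supermodular function will usually violate. For arbitrary supermodular functions we are aware of only two tractable cases. These are weak orders, where compatibility is automatic [2], and posets with few ideals, where dynamic programming applies [11].

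In this paper we find all hereditary classes of posets on which compatibility can be dropped, and we determine exactly what is lost on the others. To measure the loss, we write the problem in its polymatroid form, in which a nonnegative linear function is maximized and the set function is nondecreasing and submodular. To each hereditary class $\mathscr C$ we assign an order-theoretic parameter $\kappa(\mathscr C)\in\{1,2,\dots,\infty\}$. We prove that it is the optimal approximation ratio on $\mathscr C$ in the value oracle model (Theorem 11). The ratio is $2$ for a single precedence constraint, and it stays $2$ for any fixed larger number of them. It is $k$ for parallel compositions of $k$ weak orders, and it is unbounded for disjoint two-element chains.

The lower bounds use two familiar devices. We hide a random set from the oracle (see, e.g., [12]), and we restore supermodularity by adding a strictly convex function of the cardinality (see, e.g., [13]). The algorithms combine Edmonds' rule with the dynamic program of [11], restricted to suitably chosen ideals.

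Section 2 sets up this procedure. Section 3 shows that without compatibility $B(P,g)$ may have $n^{\Omega(n)}$ facets, where $n=|P|$. Section 4 deals with exact optimization. We present the approximation algorithm in Section 5, and the matching lower bound and the classification in Section 6. Section 7 contains examples and the minimization version.

## 2. Notations and definitions

Let $P=(E,<)$ be a poset with $n\geqslant2$ elements. For $e\in E$ and $X\subseteq E$ put
$$D(e)=\{d: d<e\},\qquad D(X)=\bigcup_{e\in X}D(e),\qquad I(X)=X\cup D(X).$$
A set $X$ is an *ideal* if $I(X)=X$. For a linear extension $L=e_1\dots e_n$, the sets $I_t=\{e_1,\dots,e_t\}$, $0\leqslant t\leqslant n$, are its *initial ideals*. A class of posets is *hereditary* if it is closed under isomorphism and under taking induced subposets. We write $[A]$ for the truth value, $0$ or $1$, of a statement $A$.

Let $g$ be a real function on the ideals with $g(\emptyset)=0$. Following [2], the *incidence vector* $x(L)$ has components $x_{e_t}=g(I_t)-g(I_{t-1})$, and $B(P,g)$ is the convex hull of these vectors. The function $g$ is *supermodular* if $g(X\cup Y)+g(X\cap Y)\geqslant g(X)+g(Y)$ for all ideals $X,Y$. It is *strictly* supermodular if the inequality is strict whenever neither ideal contains the other. The problem studied in [2] is
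$$\operatorname{opt}(P,g,c)=\min\{cx: x\in B(P,g)\},\qquad g\text{ supermodular}.$$

We call $f$ a *polymatroid function* if $f(\emptyset)=0$, $f$ is nondecreasing and $-f$ is supermodular. The polymatroid form of the problem is
$$\operatorname{opt}^+(P,f,c)=\max\{cx: x\in B(P,f)\},\qquad c\geqslant0 .$$
It is the case $g=-f$ of the first problem. Conversely, given $g$ and $c$, take $\lambda$ large. Then $f(I)=\lambda|I|-g(I)$ and the weights $c_e+\lambda$ form a polymatroid instance with the same optimal linear extensions.

The poset and the weights are given explicitly. Unless stated otherwise, the set function is given by a value oracle and arithmetic operations have unit cost. An algorithm for $\operatorname{opt}^+$ *has ratio $\rho$* if it returns a linear extension of value at least $\operatorname{opt}^+/\rho$. Our query lower bounds allow unlimited computation and randomization, with success probability at least $1/2$ on each instance.

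**Lemma 1.** *Let $-f$ be supermodular. Suppose that $e$ immediately precedes $e'$ in a linear extension, that the two elements are incomparable, and that $c_e\leqslant c_{e'}$. Then interchanging them does not decrease $cx$, where $x$ is the incidence vector with respect to $f$.*

**Proof.** Let $I$ be the set of elements before $e$. The value changes by
$$(c_{e'}-c_e)\big(f(I\cup\{e\})+f(I\cup\{e'\})-f(I)-f(I\cup\{e,e'\})\big)\geqslant0.\qquad\square$$

Fix a total order $\prec$ on $E$ along which $c$ is nonincreasing. For ideals $J\subsetneq J'$, the *greedy string* from $J$ to $J'$ is obtained as follows. Starting from $J$, repeatedly add the $\prec$-first missing element of $J'$ whose predecessors are all present. The *value* of the string is the sum of the resulting increments of $f$, weighted by $c$. If $D(J'\setminus J)\subseteq J$, then every ordering of $J'\setminus J$ is feasible, and by Lemma 1 the greedy string is a best one.

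Let $\mathscr F$ be a family of ideals containing $\emptyset$ and $E$. The procedure $\mathrm{PATH}(\mathscr F)$ joins each pair $J\subsetneq J'$ in $\mathscr F$ by an arc whose length is the value of the greedy string. It finds a longest path from $\emptyset$ to $E$ in this acyclic digraph and concatenates the strings along it. The result is a linear extension whose value is the length of the path. The procedure uses at most $n|\mathscr F|^2$ queries and time $|\mathscr F|^2n^{O(1)}$.

## 3. Base polytopes of a single relation

The function $g_0(I)=\frac12|I|(|I|+1)$ defines the permutahedron of $P$ and is compatible [2]. We perturb it slightly.

For $a<b$, an *$(a,b)$-ideal* is an ideal $I$ such that $a$ is a maximal element of $I$ and $b$ is a minimal element of $E\setminus I$. For a set $\mathscr J$ of $(a,b)$-ideals let
$$g_{\mathscr J}(I)=g_0(I)+\tfrac13[I\in\mathscr J].$$

**Lemma 2.** *The function $g_{\mathscr J}$ is strictly supermodular. Every incidence vector $x(L)$ satisfies $x_b-x_a\geqslant\frac13$. Equality holds if and only if $a=e_s$, $b=e_{s+1}$ and $I_s\in\mathscr J$ for some $s$.*

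**Proof.** For $g_0$, the slack in the supermodular inequality is $|X\setminus Y|\,|Y\setminus X|$. This is at least $1$ unless the ideals are nested, and the perturbation reduces it by at most $\frac23$.

Let $a=e_s$ and $b=e_t$. All members of $\mathscr J$ contain $a$ and omit $b$. Hence
$$x_b-x_a=t-s-\tfrac13[I_s\in\mathscr J]-\tfrac13[I_{t-1}\in\mathscr J],$$
which gives the remaining claims. □

**Theorem 3.** *Let $P$ have $2d+2$ elements and exactly one comparable pair. For every nonempty $V\subseteq\{0,1\}^d$ there is a strictly supermodular $g$ such that a face of $B(P,g)$ is affinely isomorphic to $\operatorname{conv}V$.*

**Proof.** Let $a<b$ be the pair, and name the other elements $(i,0)$ and $(i,1)$, $1\leqslant i\leqslant d$. Put $J_v=\{a,(1,v_1),\dots,(d,v_d)\}$ and $\mathscr J=\{J_v:v\in V\}$, and let $g=g_{\mathscr J}$.

By Lemma 2, the equation $x_b-x_a=\frac13$ defines a face. It is spanned by the linear extensions that list, for some $v\in V$, first the elements $(i,v_i)$, then $a$ and $b$, and then the elements $(i,1-v_i)$. For these extensions $x_a$ and $x_b$ are constant, and every other component is the position of its element.

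Minimize $\sum_i(d-i)(x_{(i,0)}+x_{(i,1)})$ over this face. For fixed $v$, the unique best extension lists both halves by increasing $i$, and its value does not depend on $v$. The minimizing face is therefore spanned by the points with
$$x_{(i,0)}=i+(d+2)v_i,\qquad x_{(i,1)}=i+(d+2)(1-v_i),\qquad v\in V.\qquad\square$$

Bárány and Pór [14] proved that, for some constant $\gamma>0$ and all large $d$, there are $d$-dimensional 0/1-polytopes with at least $(\gamma d/\log d)^{d/4}$ facets. A polytope has at least as many facets as any of its faces. Thus $B(P,g)$ can have $n^{\Omega(n)}$ facets for a series–parallel $P$. In particular, no system indexed by ideals and by pairs of disjoint sets, as the one in [2] is, can describe it in general.

## 4. Exact optimization

Call an ideal a *bump ideal* if it is an $(a,b)$-ideal for some $a<b$. Let $\beta(P)$ be the number of bump ideals.

**Theorem 4.** *Let $P$ be any poset and $\beta=\beta(P)$. For arbitrary supermodular $g$, an optimal linear extension for $\operatorname{opt}(P,g,c)$ can be found with $n(\beta+2)^2$ queries in time $(\beta+2)^2n^{O(1)}$. Every algorithm needs at least $\beta/n^2-1$ queries, even if $g$ is known to differ from $g_0$ on at most one ideal.*

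**Proof.** (i) Put $f=-g$, and let $\mathscr F$ consist of $\emptyset$, $E$ and the bump ideals. There are $(a,b)$-ideals only if $b$ covers $a$. In that case they are the sets $D(b)\cup K$, where $K$ is an ideal of the subposet of elements incomparable to both $a$ and $b$. The ideals of a poset can be listed in polynomial time per ideal, and hence so can $\mathscr F$.

Among the optimal linear extensions choose $L$ with the fewest inversions relative to $\prec$. If $e_{t+1}\prec e_t$, then Lemma 1 forces $e_t<e_{t+1}$, so $I_t$ is a bump ideal. Cut $L$ at those initial ideals that belong to $\mathscr F$. Every piece is $\prec$-increasing and is therefore a greedy string. Thus $\mathrm{PATH}(\mathscr F)$ is optimal.

(ii) Assume $\beta>0$. Some pair $a<b$ has $T\geqslant2\beta/n^2$ different $(a,b)$-ideals. Choose one of them, $J$, uniformly at random, and minimize $x_b-x_a$ for $g_{\{J\}}$.

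Fix the random bits of an algorithm with $q$ queries, and let $L$ be its output on $g_0$. Unless $J$ is queried in this run, the output on $g_{\{J\}}$ is also $L$. By Lemma 2, $L$ is optimal for at most one $J$. So the success probability is at most $(q+1)/T$, and $q+1\geqslant T/2$ follows. □

A weak order has fewer than $n$ bump ideals, whereas a poset with one comparable pair has $2^{n-2}$.

## 5. Approximation

Let $k\geqslant2$ and $m\geqslant1$. A *$(k,m)$-cascade* in $P$ is a sequence $N_1,\dots,N_k$ of pairwise disjoint sets whose union is an antichain, with $|N_1|=\dots=|N_{k-1}|=m$ and $|N_k|=1$, such that
$$D(e)\not\subseteq D(N_1\cup\dots\cup N_{j-1})\quad\text{for all } j\geqslant2\text{ and } e\in N_j. \tag{1}$$
By dropping initial sets or shrinking sets, we obtain $(k',m')$-cascades for all $2\leqslant k'\leqslant k$ and $1\leqslant m'\leqslant m$.

Throughout this section, $k,m\geqslant1$ and $P$ has no $(k+1,m)$-cascade. We will split an optimal linear extension into $k$ parts, each of which can be matched by a path through one small family of ideals.

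Fix a linear extension $L=e_1\dots e_n$. The *release time* of $e$ is $\tau(e)=\min\{t:D(e)\subseteq I_t\}$. The nonempty sets $K_t=\{e:\tau(e)=t\}$ are the *batches* of $L$. Thus $K_0$ is the set of minimal elements of $P$, and
$$K_t=\{e: e_t\in D(e)\subseteq I_t\}\quad\text{for }t\geqslant1. \tag{2}$$
For $s<t$, the elements of $K_s\setminus I_t$ are *waiting at $t$*. The batch $K_s$ is *crowded at $t$* if at least $m$ of its elements are waiting at $t$.

**Lemma 5.** *If $K_t\neq\emptyset$, then at most $k-1$ batches are crowded at $t$. The batches that are not crowded at $t$ together contain fewer than $2km$ elements waiting at $t$.*

**Proof.** The waiting elements and the elements of $K_t$ are minimal in $E\setminus I_t$, so they form an antichain. Suppose there are $m$-sets $N_1,\dots,N_k$ of waiting elements such that, for $i<j$, all release times in $N_i$ are smaller than all those in $N_j$. Let $N_{k+1}$ consist of one element of $K_t$. For $j\geqslant 2$ and $e\in N_j$, the predecessor $e_{\tau(e)}$ of $e$ lies below no element with a smaller release time. So (1) holds, and we have a forbidden cascade.

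Any $k$ crowded batches would supply such sets, which proves the first claim.

For the second claim, scan the uncrowded batches by increasing release time and collect their waiting elements, one whole batch at a time. Close a group as soon as it has at least $m$ elements. Each closed group has fewer than $2m$ elements. At most $k-1$ groups can be closed, and fewer than $m$ elements are left over. □

We now define a family $\mathscr G$ that does not depend on $L$. Choose $0\leqslant q\leqslant km$ and elements $y_1,z_1,\dots,y_q,z_q$ of $E$. Let $G_0$ be either empty or the set of minimal elements of $P$, and put
$$G_j=\{e: z_j\in D(e)\subseteq D(\{y_1,\dots,y_j\})\},\qquad 1\leqslant j\leqslant q.$$
The family $\mathscr G$ consists of all ideals $I(G_0\cup\dots\cup G_q)$ obtained in this way. It can be listed in time $n^{O(km)}$.

**Lemma 6.** *If $C$ is any union of batches of a linear extension, then $I(C)\in\mathscr G$.*

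**Proof.** Put $G_0=C\cap K_0$, which is $\emptyset$ or $K_0$. Let $M$ be the set of maximal elements of $C$ that are not in $K_0$. Scan $M$ by nondecreasing release time, and select an element whenever it has a predecessor that lies below no previously selected element. Let $y_1,\dots,y_q$ be the selected elements.

If $q>km$, then the first $k$ blocks of $m$ selected elements, followed by $\{y_{km+1}\}$, form a $(k+1,m)$-cascade. So $q\leqslant km$.

Put $z_j=e_{\tau(y_j)}$. Since $D(\{y_1,\dots,y_j\})\subseteq I_{\tau(y_j)}$, equation (2) gives $G_j\subseteq K_{\tau(y_j)}\subseteq C$.

Conversely, let $e\in M$, and let $y_j$ be the last element selected up to and including the scan of $e$. It exists because the first element of $M$ is selected. Then
$$D(e)\subseteq D(\{y_1,\dots,y_j\})\subseteq I_{\tau(y_j)},$$
so $\tau(e)\leqslant\tau(y_j)$. The scanning order gives the reverse inequality. Hence $z_j\in D(e)$ and $e\in G_j$.

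Thus $G_0\cup\dots\cup G_q$ lies in $C$ and contains all its maximal elements. The two sets generate the same ideal. □

**Theorem 7.** *On posets without a $(k+1,m)$-cascade, $\operatorname{opt}^+(P,f,c)$ has a deterministic algorithm with ratio $k$ and running time $n^{O(km)}$.*

**Proof.** Let $\mathscr F$ consist of all ideals of the form
$$(H\setminus X)\cup D(H'),\qquad H,H'\in\mathscr G,\quad X\subseteq E,\quad |X|<2km.$$
By Lemma 6, both $\emptyset$ and $E$ belong to $\mathscr G$, and hence to $\mathscr F$. We run $\mathrm{PATH}(\mathscr F)$, which takes time $n^{O(km)}$. For the analysis, let $L$ be optimal and $x=x(L)$.

(i) Colour the batches of $L$ with $k$ colours by increasing release time. Give $K_t$ a colour not used by any batch that is crowded at $t$. This is possible by Lemma 5. Some colour class $C=K_{t_1}\cup\dots\cup K_{t_p}$, with $t_1<\dots<t_p$, satisfies
$$\sum_{e\in C}c_ex_e\geqslant cx/k. \tag{3}$$

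Put $t_{p+1}=n$. For $1\leqslant i\leqslant p$ let $C_i=K_{t_1}\cup\dots\cup K_{t_i}$ and
$$H_i=I(C_i),\qquad J_i=H_i\cap I_{t_i},\qquad J_i'=H_i\cap I_{t_{i+1}}.$$
We obtain a chain of ideals
$$\emptyset\subseteq J_1\subseteq J_1'\subseteq J_2\subseteq\dots\subseteq J_p'\subseteq E. \tag{4}$$

(ii) We show that this chain lies in $\mathscr F$. Lemma 6 gives $H_i\in\mathscr G$. Since $D(H_i)=D(C_i)\subseteq I_{t_i}$ and $K_{t_i}\cap I_{t_i}=\emptyset$, we have
$$J_i'=H_i\setminus X_i,\qquad J_i=J_{i-1}'\cup D(H_i),$$
where $X_i=C_i\setminus I_{t_{i+1}}$ and $J_0'=\emptyset$. The set $X_p$ is empty. For $i<p$, the batches in $C_i$ have the colour of $K_{t_{i+1}}$, so none of them is crowded at $t_{i+1}$. Lemma 5 yields $|X_i|<2km$, as required.

(iii) Let $A_i=J_i'\setminus J_i$. An element of $I_{t_{i+1}}$ has release time less than $t_{i+1}$. Therefore
$$A_i=C_i\cap(I_{t_{i+1}}\setminus I_{t_i})=C\cap(I_{t_{i+1}}\setminus I_{t_i}),$$
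and the sets $A_i$ partition $C$. Moreover, $D(A_i)\subseteq D(C_i)\subseteq J_i$. So the greedy string from $J_i$ to $J_i'$ is at least as good as adding $A_i$ in the order of $L$. In that order, an element $e_t\in A_i$ receives the increment
$$f(H_i\cap I_t)-f(H_i\cap I_{t-1})\geqslant f(I_t)-f(I_{t-1})=x_{e_t},$$
by submodularity applied to $H_i\cap I_t$ and $I_{t-1}$.

All arc lengths are nonnegative. After deleting repeated ideals, (4) is therefore a path of length at least $\sum_{e\in C}c_ex_e$. Now (3) completes the proof. □

## 6. Lower bounds and the classification

We show that a large $(k,m)$-cascade costs the full factor $k$. An *independence system* $\mathscr H$ on $\{1,\dots,m\}$ is a nonempty family of subsets that is closed under taking subsets. Let $\alpha(\mathscr H)$ be the largest size of a member. Given a $(k,m)$-cascade, we identify each of $N_1,\dots,N_{k-1}$ with $\{1,\dots,m\}$.

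**Proposition 8.** *Let $N_1,\dots,N_k$ be a $(k,m)$-cascade in $P$, and let $r\in\{1,\dots,m\}$. There are weights $c\geqslant0$ and, for each independence system $\mathscr H$, a polymatroid function $f_{\mathscr H}$ with the following properties.*

(a) *If $\alpha(\mathscr H)\geqslant r$, then $\operatorname{opt}^+(P,f_{\mathscr H},c)\geqslant k$.*

(b) *If $\alpha(\mathscr H)\geqslant1$, then $\operatorname{opt}^+(P,f_{\mathscr H},c)\leqslant1+k\,\alpha(\mathscr H)/r$.*

(c) *The value $f_{\mathscr H}(S)$ depends on $\mathscr H$ only through the bits $[S\cap N_j\in\mathscr H]$, $j<k$. Given these bits, it can be computed in polynomial time, and so can $c$.*

**Proof.** For $1\leqslant j\leqslant k$ put
$$M_j=N_1\cup\dots\cup N_{j-1},\qquad U_j=D(N_1\cup\dots\cup N_j),\qquad Z_j=U_k\setminus U_j.$$
As the cascade is an antichain, $U_k$ meets none of the sets $N_i$. In particular, $N_j$, $Z_j$ and $M_j$ are pairwise disjoint. Let $r_j=r$ for $j<k$ and $r_k=1$. For arbitrary $S\subseteq E$ define
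$$\begin{aligned}
u_j(S)&=\max\{0,\,1-|S\cap N_j|/r_j\},\\
\zeta_j(S)&=\max\{0,\,1-|S\cap Z_j|\},\\
\psi_j(S)&=[S\cap N_i\in\mathscr H\text{ for all }i<j],\\
\varphi_j(S)&=u_j(S)\,\zeta_j(S)\,\psi_j(S)+|M_j\setminus S|^2 .
\end{aligned}$$
Informally, $u_j$ is a unit of value to be collected by $N_j$. It is lost once an element of $Z_j$ has been taken, or once a dependent set has been taken from an earlier $N_i$.

Each $\varphi_j$ is nonnegative and nonincreasing. To see that it is supermodular on $2^E$, consider its second difference with respect to two distinct elements $e,e'\notin S$.

- If one of them lies outside $N_j\cup Z_j\cup M_j$, the second difference is zero.
- If they lie in two different ones of these three sets, it is the product of two nonpositive first differences and a nonnegative factor.
- If both lie in $N_j$, or both in $Z_j$, it is nonnegative because $u_j$ and $\zeta_j$ are convex functions of a cardinality.
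- If both lie in $M_j$, the square contributes $2$. The product contributes at least $-1$, since it is monotone with values in $[0,1]$.

Put $\delta=(km)^{-3}$. Then
$$f_{\mathscr H}(S)=\sum_{j=1}^k\delta^j\big(\varphi_j(\emptyset)-\varphi_j(S)\big)$$
is a polymatroid function. Let $c_e=\delta^{-j}$ for $e\in N_j$, and $c_e=0$ outside the cascade. Property (c) is clear.

Consider any linear extension $L$. Let $v_j$ be the total decrease of $\varphi_j$ in the steps that add an element of $N_j$. Only $u_j$ changes in these steps, so $0\leqslant v_j\leqslant1$. The $j$th summand of $f_{\mathscr H}$ contributes exactly $v_j$ to $cx(L)$ through the elements of $N_j$. Through the elements of $M_j$ it contributes a nonnegative amount of at most
$$\delta\varphi_j(\emptyset)\leqslant\delta k^2m^2=1/(km).$$
Every other element has weight zero or leaves $\varphi_j$ unchanged. Hence
$$\sum_{j=1}^kv_j\;\leqslant\; cx(L)\;\leqslant\;\sum_{j=1}^kv_j+\frac1m. \tag{5}$$

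For (a), take $R\in\mathscr H$ with $|R|=r$. Let $R_j$ be its copy in $N_j$ for $j<k$, and let $R_k=N_k$. There is a linear extension that begins with the blocks
$$U_1,\ R_1,\ U_2\setminus U_1,\ R_2,\ \dots,\ U_k\setminus U_{k-1},\ R_k .$$
While $R_j$ is added, we have $\zeta_j=\psi_j=1$, and $u_j$ falls from $1$ to $0$. Thus $v_j=1$ for all $j$.

For (b), take any $L$. If all $v_j$ vanish, (5) suffices. Otherwise let $l$ be the largest index with $v_l>0$. Some $e\in N_l$ is then added to an initial ideal $S$ with $\psi_l(S)=1$. Let $j<l$. By (1), the set $D(e)\subseteq S$ meets $Z_j$, so $\zeta_j$ vanishes on $S$ and on all later initial ideals. As $S\cap N_j\in\mathscr H$, we get
$$v_j\leqslant|S\cap N_j|/r\leqslant\alpha(\mathscr H)/r.$$
By (5), $cx(L)\leqslant1+(k-1)\alpha(\mathscr H)/r+1/m$. Since $1/m\leqslant\alpha(\mathscr H)/r$, this proves (b). □

**Theorem 9.** *Let $P$ be any poset with a $(k,m)$-cascade, let $0<\varepsilon\leqslant1$, and put $h=\lfloor\varepsilon\lfloor m/2\rfloor/k^2\rfloor$. Every algorithm with ratio $k-\varepsilon$ for $\operatorname{opt}^+$ on $P$ needs at least $2^h/k-1$ queries.*

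**Proof.** We may assume $h\geqslant1$. Let $r=\lfloor m/2\rfloor$, and let $\mathscr H_0$ consist of all sets of size at most $h$. For a uniformly random $r$-set $R$, put $\mathscr H_R=\mathscr H_0\cup2^R$. Let $f_0$ and $f_R$ be the corresponding functions from Proposition 8. The optimum for $f_R$ is at least $k$. For $f_0$, every linear extension has value at most
$$1+\frac{kh}{r}\leqslant1+\frac\varepsilon k<\frac{k}{k-\varepsilon}. \tag{6}$$

Fix the random bits of an algorithm with $q$ queries, and run it on $f_0$. For each query $S$ and each $j<k$ with $|S\cap N_j|>h$, mark one $(h+1)$-subset of $S\cap N_j$. For each $j<k$, also mark the set of the first $h+1$ elements of $N_j$ in the output $L$. At most $k(q+1)$ sets are marked, and each is contained in $R$ with probability at most $2^{-h-1}$.

If no marked set is contained in $R$, then by (c) the functions $f_R$ and $f_0$ agree on all queries and on all initial ideals of $L$. The algorithm then returns $L$ on $f_R$ too, and by (6) it fails. Averaging over the random bits gives $k(q+1)2^{-h-1}\geqslant\frac12$. □

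For a class $\mathscr C$ of posets, let $\kappa(\mathscr C)$ be the supremum of all $k\geqslant2$ such that, for every $m$, some member of $\mathscr C$ has a $(k,m)$-cascade. If there is no such $k$, put $\kappa(\mathscr C)=1$.

An NP-hardness reduction has to construct members of $\mathscr C$. A standard Ramsey argument does this without any assumption on how $\mathscr C$ is presented.

**Lemma 10.** *Let $\mathscr C$ be hereditary, and let $k$ be an integer with $2\leqslant k\leqslant\kappa(\mathscr C)$. There is an algorithm which, given $m\geqslant2$, constructs in time polynomial in $m$ a member of $\mathscr C$ with fewer than $2km$ elements, together with a $(k,m)$-cascade in it.*

**Proof.** Consider a $(k,M)$-cascade in a member of $\mathscr C$. Write $N_j=\{e_{j,1},\dots,e_{j,M}\}$, where all $e_{k,i}$ denote the single element of $N_k$. For $j\geqslant2$, choose a predecessor $a_{j,i}$ of $e_{j,i}$ that witnesses (1). Form the tuples
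$$T_i=(e_{1,i},\dots,e_{k,i},a_{2,i},\dots,a_{k,i}),\qquad 1\leqslant i\leqslant M.$$
Colour each pair $i<i'$ by the table that records, for any two entries of the concatenation $T_iT_{i'}$, whether the first is below, equal to, above or incomparable to the second. The number of possible tables depends only on $k$.

As $M$ can be arbitrarily large, Ramsey's theorem gives, for every $m$, a set of $m$ tuples all of whose pairs have the same table. One table occurs for infinitely many $m$, and hence for all $m\geqslant2$. The entries of $m$ such tuples induce a member of $\mathscr C$ with a $(k,m)$-cascade. This poset and its cascade can be read off from $m$ and the table, which is a constant built into the algorithm. □

**Theorem 11.** *Let $\mathscr C$ be a hereditary class of posets and $\kappa=\kappa(\mathscr C)$. Consider $\operatorname{opt}^+(P,f,c)$ for $P\in\mathscr C$, polymatroid functions $f$ and weights $c\geqslant0$.*

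(a) *If $\kappa$ is finite, there is a deterministic polynomial-time algorithm with ratio $\kappa$. The degree of the polynomial depends on $\mathscr C$.*

(b) *For every constant $\rho$ with $1\leqslant\rho<\kappa$, ratio $\rho$ requires $2^{\Omega(n)}$ queries on members with at most $n$ elements. If $f$ is given by a Boolean circuit, achieving ratio $\rho$ is NP-hard.*

**Proof.** (a) For some $m$, no member has a $(\kappa+1,m)$-cascade. Apply Theorem 7.

(b) Put $k=\lfloor\rho\rfloor+1\leqslant\kappa$ and $\varepsilon=k-\rho$. The query bound follows by applying Theorem 9 to the posets of Lemma 10.

For the second claim we use the following result of Arora and Safra [15]. For every fixed $\gamma>0$, given a graph $G$ and an integer $r$, it is NP-hard to distinguish independence number at least $r$ from independence number at most $\gamma r$.

Take $\gamma=\varepsilon/k^2$, and let $G$ have $m\geqslant 2$ vertices, with $1\leqslant r\leqslant m$. Construct $P$ by Lemma 10, and apply Proposition 8 to the system of independent sets of $G$. By (c), a circuit for $f$ can be produced in polynomial time. The optimum is at least $k$ in the first case, and at most $1+\varepsilon/k<k/\rho$ in the second. An algorithm with ratio $\rho$ distinguishes the two. □

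Let $Q_m$, $m\geqslant 1$, be the parallel composition of a two-element chain and $m$ singletons. The posets with no induced $Q_1$ are the weak orders. The next corollary shows how far the weak order case of [2] extends.

**Corollary 12.** *If a hereditary class $\mathscr C$ omits some $Q_m$, then $\operatorname{opt}(P,g,c)$ can be solved in polynomial time on $\mathscr C$ for all supermodular $g$. Otherwise, every constant ratio below $2$ for $\operatorname{opt}^+$ requires exponentially many queries.*

**Proof.** In the first case, the elements incomparable to both members of a pair $a<b$ contain no antichain of size $m$. They therefore induce a poset with at most $n^{m-1}$ ideals. So $\beta(P)\leqslant n^{m+1}$, and Theorem 4 applies.

In the second case $\kappa(\mathscr C)\geqslant2$, because the singletons of $Q_m$ and the top of its chain form a $(2,m)$-cascade. □

## 7. Remarks and open questions

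Every value of $\kappa$ occurs among series–parallel posets. Consider the parallel compositions of at most $k$ weak orders. Incomparable elements of one weak order have the same predecessors, so different sets of a cascade cannot meet the same weak order. Hence $\kappa\leqslant k$. Equality is shown by $k$ components, each consisting of one element below an antichain of size $m$. For parallel compositions of chains with at most two elements, the upper elements form cascades with arbitrary parameters, so $\kappa=\infty$.

All elements of $N_2$ in a cascade are nonminimal. It follows that $\kappa=2$ for the posets with at most $q$ comparable pairs, for any fixed $q\geqslant1$. The same holds for the parallel compositions of one chain and one antichain.

One may instead keep the minimization form and require $g$ to be nondecreasing and $c\geqslant0$. Ratio $\rho$ then means cost at most $\rho\cdot\operatorname{opt}$. The classes that omit some $Q_m$ are still solved exactly. On all other hereditary classes, the backward rule of Lawler [16] is within a logarithmic factor of the best possible.

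**Proposition 13.** *For nondecreasing supermodular $g$ and $c\geqslant0$, the problem $\operatorname{opt}(P,g,c)$ has a polynomial-time algorithm with ratio $n$ on all posets. On the posets $Q_m$, no algorithm with polynomially many queries has ratio $o(n/\log n)$.*

**Proof.** (i) Start with $I=E$ and build the extension from its end. In each step, remove a maximal element $e$ of $I$ that minimizes $c_e(g(I)-g(I\setminus\{e\}))$. Let $e_t$ be the last element of $I$ in an optimal extension. It is maximal in $I$, and supermodularity gives
$$g(I)-g(I\setminus\{e_t\})\leqslant g(I_t)-g(I_{t-1}).$$
So each of the $n$ steps costs at most $\operatorname{opt}(P,g,c)$.

(ii) Let $a<b$ be the chain of $Q_m$ and $N$ the set of its singletons. For an independence system $\mathscr H$ on $N$ put
$$g(I)=[a\in I]\,|I\cap N|+m^{-2}\big([b\in I]\,[I\cap N\notin\mathscr H]+|I\cap N|^2\big).$$
This function is nondecreasing, and it is supermodular by the second-difference check used in Proposition 8. Let $c_a=0$, $c_b=m^3$, and $c_e=1$ for $e\in N$.

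Let $\mathscr H_0$ consist of the sets of size at most $m/2$. Every extension then costs at least $m/2$. Indeed, either $b$ costs $m$, or at least $m/2$ elements of $N$ follow $b$, and hence $a$.

Now let $\mathscr H_R=\mathscr H_0\cup2^R$ for a uniformly random set $R$ of size $m-h$, where $1\leqslant h\leqslant m/2$. The extension $R,a,b,N\setminus R$ costs at most $h+2$. A fixed set with more than $m/2$ elements is contained in $R$ with probability at most $2^{-h}$. Marking one such set per query and one for the output, as in Theorem 9, shows that a ratio below $m/(2h+4)$ requires at least $2^{h-1}-1$ queries. Take $h$ to be a sufficiently large constant multiple of $\log m$. □

Two questions remain. First, for an individual poset the exponents in Theorems 7 and 9 differ by a factor of order $\log n$. Can ratio $k+\varepsilon$ be achieved without a $(k+1,m)$-cascade in time $2^{O(m)}n^{O(1)}$, for fixed $k$ and $\varepsilon$? Second, the lower bound uses general polymatroid functions. We do not know the thresholds for matroid rank functions or for coverage functions, nor whether they are always integers.

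## References

[1] J. Edmonds, Submodular functions, matroids, and certain polyhedra, in: Combinatorial Structures and Their Applications, Gordon and Breach, New York, 1970, pp. 69–87.

[2] R. Schrader, A.S. Schulz, G. Wambach, Base polytopes of series–parallel posets: Linear description and optimization, Mathematical Programming 82 (1998) 159–173.

[3] J.B. Sidney, Decomposition algorithms for single-machine sequencing with precedence relations and deferral costs, Operations Research 23 (1975) 283–298.

[4] E.L. Lawler, Sequencing jobs to minimize total weighted completion time subject to precedence constraints, Annals of Discrete Mathematics 2 (1978) 75–90.

[5] A. v. Arnim, U. Faigle, R. Schrader, The permutahedron of series–parallel posets, Discrete Applied Mathematics 28 (1990) 3–9.

[6] M. Queyranne, Y. Wang, Single-machine scheduling polyhedra with precedence constraints, Mathematics of Operations Research 16 (1991) 1–20.

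[7] J.R. Correa, A.S. Schulz, Single-machine scheduling with precedence constraints, Mathematics of Operations Research 30 (2005) 1005–1021.

[8] C. Ambühl, M. Mastrolilli, Single machine precedence constrained scheduling is a vertex cover problem, Algorithmica 53 (2009) 488–503.

[9] R. Fokkink, T. Lidbetter, L.A. Végh, On submodular search and machine scheduling, Mathematics of Operations Research 44 (2019) 1431–1449.

[10] E. Abboud, R. Schwartz, Tight algorithm and hardness for submodular linear ordering, arXiv:2606.20202, 2026.

[11] L. Schrage, K.R. Baker, Dynamic programming solution of sequencing problems with precedence constraints, Operations Research 26 (1978) 444–449.

[12] Z. Svitkina, L. Fleischer, Submodular approximation: Sampling-based algorithms and lower bounds, SIAM Journal on Computing 40 (2011) 1715–1737.

[13] R. Iyer, J. Bilmes, Algorithms for approximate minimization of the difference between submodular functions, with applications, in: Proceedings of the 28th Conference on Uncertainty in Artificial Intelligence, 2012.

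[14] I. Bárány, A. Pór, On 0-1 polytopes with many facets, Advances in Mathematics 161 (2001) 209–228.

[15] S. Arora, S. Safra, Probabilistic checking of proofs: A new characterization of NP, Journal of the ACM 45 (1998) 70–122.

[16] E.L. Lawler, Optimal sequencing of a single machine subject to precedence constraints, Management Science 19 (1973) 544–546.
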